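\documentclass[a4paper, 12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}

\title{Ellipsoids and efficiency of valid posterior credible intervals in a normal mean model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
One posterior distribution returns a credible interval for every linear functional of a normal mean vector. Can all of these intervals have the nominal frequentist coverage, with each about as short as the minimax confidence interval designed for that functional alone? We show that this depends on the shape of the parameter space. Take a symmetric convex body in $\RR^n$ whose ratio of outer to inner radius is polynomial in $n$. Then the goal can be met at all noise levels, up to a factor $n^{o(1)}$ in length, if and only if the body is within a factor $n^{o(1)}$ of an ellipsoid. Necessity holds for every data-dependent distribution, and a Gaussian prior gives sufficiency. If the body is also invariant under coordinate sign changes, then this Gaussian prior has the smallest worst-case loss of length among all data-free priors, up to logarithmic factors. On the cube, again up to logarithms, that loss is $n^{1/2}$, while the best data-dependent distribution loses $n^{1/4}$. For $s$-sparse means with $s \leq n^a$, $a < 1/2$, the smallest loss is of order $\{n/(s^2 \log n)\}^{1/2}$, and the flat prior attains it.
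\end{abstract}

\section{Introduction}
\label{S:intro}

Suppose that we observe independent random variables
\[ Y_i \sim \nm(\theta_i, \sigma^2), \quad i=1,\ldots,n, \]
with $\sigma$ known, and that the mean vector $\theta$ lies in a known set $\Theta \subseteq \RR^n$. This set describes the structure, such as sparsity or smoothness, that makes accurate inference possible when $n$ is large. The quantities of interest are often linear functionals $x^\top\theta$, e.g., a single mean, a contrast, or a total. One functional at a time, this problem is well understood. \citet{donoho1994} gave nearly optimal estimators and confidence intervals for every convex $\Theta$; for sparse problems, see \citet{cai.low.2004}, \citet{cct2017}, and \citet{xie.huang.2026}. All of these procedures are tuned to the functional at hand.

The Bayesian approach promises more, since a single posterior supplies an interval for every $x$. \citet{martin.ning} asked if these intervals are valid in the frequentist sense. For sparse means and an empirical prior, they proved asymptotic validity for a general linear functional, provided that the non-zero means exceed a threshold of order $\sigma(\log n)^{1/2}$. Related results are in \citet{csv2015}, \citet{martin2021}, and \citet{li.lu.2026}, and \citet{psv2017} show how marginal coverage fails for signals of intermediate size. In smooth models, \citet{knapik2011} and \citet{castillo.nickl.2013} give coverage results for particular priors and classes of functionals. Behind all of this work is an existence question: is there {\em any} posterior whose intervals are valid for all $x$ and all $\theta \in \Theta$, and are about as short as the tuned ones? Since $\Theta$ is known, the familiar obstacles to adaptation \citep{li1989, low1997} do not settle the matter.

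Two earlier results come closest. On the positive side, if $\Theta$ is an ellipsoid, then one regularized estimator is minimax among linear estimators for every linear functional \citep{speckman1979, li1982}, and this estimator is a Gaussian posterior mean. On the negative side, \citet{bickel.ritov.2003} showed that an estimator cannot attain the minimax rate for a whole function and also, when plugged in, be efficient for a very large class of functionals. Their conflict is between a global loss and the functionals. It does not say whether the functionals, each judged by its own minimax rate, conflict with one another. To our knowledge, the parameter spaces in which they do have not been identified.

In this paper we identify them, up to subpolynomial factors, and measure the resulting loss. We call the largest ratio of credible interval length to minimax length the {\em inefficiency} of a posterior. First, for $s$-sparse means with $s \leq n^a$, $a < 1/2$, Theorem~\ref{thm:sparse} shows that no valid posterior improves on the inefficiency of the flat prior by more than a constant factor. Second, our main result, Theorem~\ref{thm:main}, is a converse to the classical fact about ellipsoids. It implies that, on a symmetric convex body with polynomially bounded ratio of outer to inner radius, inefficiency $n^{o(1)}$ is attainable at all noise levels if and only if the body is within a factor $n^{o(1)}$ of an ellipsoid. The lower bound applies to empirical priors, fractional likelihoods, inflated intervals, and even point estimators. Third, if the body is also invariant under coordinate sign changes, Theorem~\ref{thm:fixed} shows that the best worst-case inefficiency of a data-free prior equals the distance to an ellipsoid, up to logarithms. Section~\ref{S:examples} solves the problem for hyperrectangles, up to logarithms, and finds that general data-dependent distributions can be polynomially better than every data-free prior. Section~\ref{S:discuss} discusses what remains open, and the longer proofs are in the Appendix.

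\section{Posteriors and their credible intervals}
\label{S:model}

\subsection{Posterior construction}

By a {\em posterior} we mean any probability distribution $\Pi^n$ on $\RR^n$ that depends measurably on $Y$. It may also depend on $\Theta$ and $\sigma$, and it need not be supported on $\Theta$. The one restriction is that it does not depend on the functional. The leading example is
\begin{equation}
\label{eq:post}
\Pi^n(d\theta) \propto e^{-\frac{\alpha}{2\sigma^2}\|Y-\theta\|^2} \, \Pi(d\theta), \quad \alpha \in (0,1],
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and $\Pi$ is a possibly improper prior for which the right-hand side can be normalized. In \citet{martin.ning}, $\Pi$ depends on $Y$; when it does not, we say that it is {\em data-free}. Variational approximations and bootstrap and fiducial distributions are also posteriors in our sense.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $B$ is the Euclidean unit ball. We write $\prob_{\theta^\star}$ for probability when the true mean is $\theta^\star$, including any auxiliary randomization. We will often use the total variation bound
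\begin{equation}
\label{eq:tv}
d_{\text{\sc tv}}(\prob_\theta, \prob_{\theta'}) \leq 0.4 \, \|\theta-\theta'\|/\sigma.
\end{equation}

\subsection{Validity and efficiency}

Let $t_\gamma(x) = \inf\{t: \Pi^n(x^\top\theta \leq t) \geq 1-\gamma/2\}$. The equal-tailed credible interval for $x^\top\theta$ is
\[ I_\gamma(x) = [-t_\gamma(-x), \, t_\gamma(x)]. \]
It has posterior probability at least $1-\gamma$. Also, if it contains a number $z$, then each of the events $\{x^\top\theta \geq z\}$ and $\{x^\top\theta \leq z\}$ has posterior probability at least $\gamma/2$. We say that $\Pi^n$ is {\em valid} on $\Theta$ if its intervals of level 75\% and higher have the nominal coverage, i.e.,
\[ \prob_{\theta^\star}\{x^\top\theta^\star \in I_\gamma(x)\} \geq 1-\gamma \quad \text{for all $x \in \RR^n$, $\theta^\star \in \Theta$, and $\gamma \in (0,\tfrac14]$}. \]

We compare lengths at the 95\% level. Let $\ell_\sigma(x)$ be the infimum of $\sup_{\theta^\star \in \Theta} \E_{\theta^\star}|I|$ over all confidence intervals $I$ for $x^\top\theta$ with coverage at least $0.95$ on $\Theta$. The {\em inefficiency} of a valid posterior is
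\[ \sup_{x \neq 0} \frac{\sup_{\theta^\star \in \Theta} \E_{\theta^\star}|I_{0.05}(x)|}{\ell_\sigma(x)}, \]
which is at least 1.

\subsection{Convex parameter spaces}
\label{SS:convex}

Except in Section~\ref{SS:sparse}, $\Theta$ will be a symmetric convex body $K$, that is, a compact convex set with non-empty interior and $K=-K$. Let $r$ and $R$ be the largest and smallest radii, respectively, with $rB \subseteq K \subseteq RB$, and set
\[ \kappa = R/r, \qquad L = \log(en\kappa). \]
The Banach--Mazur distance from $K$ to an ellipsoid is
\[ d = d(K) = \min\{\lambda: K \subseteq E \subseteq \lambda K \text{ for some centered ellipsoid $E$}\}. \]
It is unchanged by invertible linear maps, is at most $n^{1/2}$, and equals $n^{|1/p-1/2|}$ for the $\ell_p$-ball \citep{tj1989}.

Write $h(x) = \max_{v \in K} x^\top v$ for the support function, which is a norm, and define the modulus of continuity
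\begin{equation}
\label{eq:modulus}
\omega_\sigma(x) = \max_{v \in K \cap \sigma B} x^\top v = \min_{u \in \RR^n} \{\sigma\|u\| + h(x-u)\}.
\end{equation}
The second equality is the usual formula for the support function of an intersection. As in \citet{donoho1994}, the modulus determines the minimax length:
\begin{equation}
\label{eq:length}
\tfrac12 \omega_\sigma(x) \leq \ell_\sigma(x) \leq 4\omega_\sigma(x).
\end{equation}
To see this, take $u$ and $v$ optimal in \eqref{eq:modulus}. The interval $u^\top Y \pm 2\omega_\sigma(x)$ has coverage at least $0.95$. Conversely, by \eqref{eq:tv}, any 95\% confidence interval contains both of $\pm x^\top v/2$ with $\prob_0$-probability at least $1/2$.

\section{Uncertainty quantification}
\label{S:coverage}

\subsection{Sparse means}
\label{SS:sparse}

We begin with the set $\Theta_s$ of vectors having at most $s$ non-zero entries, where the difficulty is easy to see. To be valid for each coordinate, a posterior must have spread of order $\sigma$ in each coordinate. These spreads then add up in most dense directions, whatever the posterior dependence may be.

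\begin{theorem}
\label{thm:sparse}
Let $n \geq 2$ and $1 \leq s \leq n^a$, where $a < 1/2$. Every posterior that is valid on $\Theta_s$ has inefficiency at least $c\{n/(s^2\log n)\}^{1/2}$. The flat-prior posterior $\nm_n(Y,\sigma^2 I)$ is valid and attains this bound up to a factor depending only on $a$.
\end{theorem}

\begin{proof}
Take $\sigma=1$ and $\theta^\star=0$, and let $T$ be a draw from $\Pi^n$. Let $e_i$ be the $i$th basis vector. By validity at $\pm e_i/20$ and \eqref{eq:tv}, each of $\pm 1/20$ belongs to $I_{1/4}(e_i)$ with probability at least $0.73$. Therefore,
\[ \prob_0(|T_i| \geq 1/20) \geq 2 \cdot 0.73/8 > 0.18. \]
So, with probability at least $0.17$, at least 1\% of the coordinates have $|T_i| \geq 1/20$, and then $\|T\| \geq n^{1/2}/200$.

Now draw $x$ uniformly from $[-1,1]^n$, independently of $(Y,T)$. Given $T \neq 0$, the variable $x^\top T$ has a log-concave density with standard deviation $\|T\|/\sqrt3$, and such a density is bounded by the reciprocal of its standard deviation. Hence $|x^\top T| \geq cn^{1/2}$ with probability at least $0.16$. Since $I_{0.05}(x)$ contains both $0$ and $x^\top T$ with probability at least $0.9$, there is an $x \in [-1,1]^n$ with $\E_0|I_{0.05}(x)| \geq cn^{1/2}$.

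For comparison, let $\hat\theta$ be $Y$ soft-thresholded at $(2\log n)^{1/2}$. At a zero mean, $\hat\theta_i$ is centered with variance at most $1/n$. So, for $\theta^\star \in \Theta_s$ and $x \in [-1,1]^n$,
\[ \E_{\theta^\star}|x^\top(\hat\theta-\theta^\star)| \leq 1 + s\{1+(2\log n)^{1/2}\}. \]
Markov's inequality gives $\ell_1(x) \leq Cs(\log n)^{1/2}$, which proves the first claim.

The flat prior has exact coverage and length at most $4\|x\|$, so it remains to bound $\ell_1(x)$ from below. We use the standard mixture argument, as in \citet{cct2017}. Assume $x_1 \geq \cdots \geq x_n \geq 0$. Fix $k$, and let $s_k = \min(s,k)$ and $\mu_k^2 = \log\{1+k/(4s_k^2)\}$. Let $\theta$ equal $\mu_k$ on a uniformly chosen $s_k$-subset of $\{1,\ldots,k\}$, and $0$ elsewhere. The overlap of two such subsets is hypergeometric, and its moment generating function is at most that of the corresponding binomial. So the second moment under $\prob_0$ of the mixture's likelihood ratio is at most
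\[ \{1+(s_k/k)(e^{\mu_k^2}-1)\}^{s_k} \leq e^{1/4}, \]
and the total variation distance is less than $0.27$. Thus, with $\prob_0$-probability at least $0.6$, a 95\% confidence interval contains $0$ and reaches $x_ks_k\mu_k$. It follows that
\[ \|x\|^2 \leq C\ell_1(x)^2 \sum_{k=1}^n (s_k\mu_k)^{-2}. \]
We have $(s_k\mu_k)^2 \geq c\min(k,s^2)$ for all $k$, and $(s_k\mu_k)^2 \geq c_a s^2\log n$ for $k \geq n^{a+1/2}$. The sum is therefore at most $C_a n/(s^2\log n)$, where $c_a$ and $C_a$ depend only on $a$.
\end{proof}

The first paragraph of the proof also shows that a valid posterior cannot concentrate at the sparse minimax rate, and it is unaffected by a uniform $o(1)$ error in coverage. So a restriction on the true means, such as that in \citet{martin.ning}, is needed for any posterior with that rate.

\subsection{Gaussian priors}

Sparse sets are not convex, and one might hope that convexity removes the difficulty. For ellipsoids it does. The next result is essentially the property in \citet{speckman1979} and \citet{li1982}. We add a short calculation showing that the credible intervals need no inflation.

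\begin{theorem}
\label{thm:gauss}
Let $K$ be a symmetric convex body, and choose a positive definite $Q$ with $K \subseteq Q^{1/2}B \subseteq dK$. For every $\sigma>0$, the ordinary posterior under the prior $\nm_n(0,2Q)$ is valid on $K$ and has inefficiency at most $12d$.
\end{theorem}

\begin{proof}
Fix $x \neq 0$, and let $u$ minimize $\sigma^2\|u\|^2 + 2\|Q^{1/2}(x-u)\|^2$. The posterior of $x^\top\theta$ is normal with mean $u^\top Y$ and variance equal to this minimum. Since $\|Q^{1/2}\cdot\| \leq dh$, the variance is at most $2d^2\omega_\sigma(x)^2$, and \eqref{eq:length} gives the bound on inefficiency.

The error $u^\top Y - x^\top\theta^\star$ has standard deviation $\sigma\|u\|>0$ and absolute bias at most $\|Q^{1/2}(x-u)\|$. Let $b$ be the ratio of absolute bias to standard deviation, let $\Phi$ be the standard normal distribution function, and set $z = \Phi^{-1}(1-\gamma/2) \geq 1$. The coverage probability is at least
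\[ \Phi\{f(b)-b\} - \Phi\{-f(b)-b\}, \quad \text{where} \quad f(b) = z(1+2b^2)^{1/2}. \]
This equals $1-\gamma$ at $b=0$, and its derivative has the sign of $f'(b) - \tanh\{bf(b)\}$. If $2b^2 \leq 1$, then $f'(b) \geq bf(b)$. Otherwise, $f'(b) \geq z \geq 1$. In both cases the derivative is non-negative.
\end{proof}

\subsection{A converse for all posteriors}

Our main result says that, up to subpolynomial factors, Theorem~\ref{thm:gauss} accounts for all the favorable cases. It uses very little about the posterior. Suppose that $\Pi^n$ is valid on $K$ with inefficiency at most $D$, and let $T$ be one draw from it. The interval $I_{0.05}(x)$ contains both $x^\top T$ and $x^\top\theta^\star$ with probability at least $0.9$. By \eqref{eq:length} and Markov's inequality, after $D$ is multiplied by an absolute constant, we have
\begin{equation}
\label{eq:plugin}
\prob_{\theta^\star}\{|x^\top(T-\theta^\star)| > D\omega_\sigma(x)\} \leq \tfrac14 \quad \text{for all $x \in \RR^n$ and $\theta^\star \in K$}.
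\end{equation}
In words, $T$ is a randomized estimator that is within a factor $D$ of the minimax rate for each linear functional. The exceptional event in \eqref{eq:plugin} may depend on $x$, and no moments of $T$ are assumed.

\begin{theorem}
\label{thm:main}
Let $K$ be a symmetric convex body and $D \geq 1$. Suppose that, for every $\sigma>0$, some randomized estimator satisfies \eqref{eq:plugin}. Then
\[ D \geq \frac{c}{L}\exp\Bigl\{\frac{c(\log d)^2}{L}\Bigr\}. \]
In particular, this bound holds if, for every $\sigma>0$, some posterior is valid on $K$ with inefficiency at most $D$.
\end{theorem}

\begin{proof}
See Appendix~\ref{S:proof.main}.
\end{proof}

\begin{cor}
\label{cor:main}
Let $K_n \subset \RR^n$ be symmetric convex bodies whose ratios $\kappa$ are bounded by a fixed power of $n$. The following are equivalent, where the factors $n^{o(1)}$ do not depend on $\sigma$.
\begin{enumerate}
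\item $d(K_n) = n^{o(1)}$.
\item For each $n$, one Gaussian prior gives, for every $\sigma$, a valid posterior with inefficiency $n^{o(1)}$.
\item For each $n$ and $\sigma$, some valid posterior has inefficiency $n^{o(1)}$.
\item For each $n$ and $\sigma$, some randomized estimator satisfies \eqref{eq:plugin} with $D = n^{o(1)}$.
\end{enumerate}
\end{cor}

\begin{proof}
Part~1 implies Part~2 by Theorem~\ref{thm:gauss}, Part~2 clearly implies Part~3, and a posterior draw gives Part~4. Under Part~4, Theorem~\ref{thm:main} with $L = O(\log n)$ yields $(\log d)^2 = o(\log^2 n)$.
\end{proof}

The proof of Theorem~\ref{thm:main} rests on the theorem of \citet{kwapien1972}: a norm is nearly Euclidean if Gaussian sums $\sum_j g_jx_j$ have norm comparable to $\{\sum_j h(x_j)^2\}^{1/2}$. We show that \eqref{eq:plugin} prevents these sums from being either much larger or much smaller. The conclusion is similar in spirit to that of \citet{akr2018}, who deduce an embedding of a normed space from the existence of a short randomized sketch.

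\begin{remark}
To obtain \eqref{eq:plugin}, the reported intervals need only have posterior probability at least $0.9$, coverage at least $0.9$, and the stated expected length. So Theorem~\ref{thm:main} applies to validity at a single level, to intervals that are not equal-tailed, and to intervals enlarged by a blow-up factor, even one that depends on $x$.
\end{remark}

\begin{remark}
For one functional, \citet{donoho1994} showed that Gaussian noise of level $\sigma$ is equivalent, up to constants, to an adversarial error with $\|Y-\theta^\star\| \leq \sigma$. With adversarial error, any $T \in K \cap (Y+\sigma B)$ satisfies $|x^\top(T-\theta^\star)| \leq 2\omega_\sigma(x)$ for all $x$, whatever the shape of $K$. Theorem~\ref{thm:main} shows that the equivalence breaks down when one estimator must serve all functionals.
\end{remark}

\subsection{Data-free priors}

Call $K$ {\em orthosymmetric} if it is invariant under sign changes of the coordinates, as are $\ell_p$-balls and Besov bodies. For such sets and data-free priors, the lower bound can be sharpened to match Theorem~\ref{thm:gauss}.

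\begin{theorem}
\label{thm:fixed}
Let $K$ be an orthosymmetric convex body and $\alpha \in (0,1]$. Suppose that, for every $\sigma>0$, there is a data-free prior, possibly depending on $\sigma$, whose posterior \eqref{eq:post} is valid on $K$ with inefficiency at most $D$. Then
\[ D \geq c\,\alpha\, d \, L^{-5/2}. \]
\end{theorem}

\begin{proof}
See Appendix~\ref{S:proof.fixed}.
\end{proof}

So, for fixed $\alpha$ and in the worst case over noise levels, hierarchical and heavy-tailed priors improve on the Gaussian prior of Theorem~\ref{thm:gauss} by at most a factor of order $L^{5/2}$.

\section{Examples}
\label{S:examples}

Let $K = \{\theta: \|A\theta\|_p \leq 1\}$, where $p \in [1,\infty]$ is fixed and $A$ is invertible with condition number polynomial in $n$. Then $d = n^{|1/p-1/2|}$. If $p=2$, bounded inefficiency is attainable. If $p \neq 2$, there is a noise level at which every valid posterior loses a positive power of $n$. Taking $A$ to be a difference operator covers discrete Lipschitz classes and total variation balls.

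For hyperrectangles, we can find the best inefficiency at each noise level. Let
\[ K = \prod_{i=1}^n [-a_i,a_i], \quad \infty = a_0 > a_1 \geq \cdots \geq a_n > 0, \]
write $A_k^2 = \sum_{i>k} a_i^2$, and define
\[ \Delta = \min_{0 \leq k \leq n} \max\{1, \, \sigma/a_k, \, A_k/\sigma\}. \]

\begin{theorem}
\label{thm:rect}
For each $\sigma>0$, every posterior that is valid on this hyperrectangle has inefficiency at least $c\Delta\{\log(en)\}^{-3/2}$, and some valid posterior has inefficiency at most $C\Delta$.
\end{theorem}

\begin{proof}
For the upper bound, take the minimizing $k$. Let the coordinates be independent under $\Pi^n$, with $\theta_i \sim \nm(Y_i,4\sigma^2)$ for $i \leq k$, and $\theta_i$ centered Cauchy with scale $2a_i$ for $i>k$. Put $v^2 = \sigma^2\sum_{i \leq k}x_i^2$ and $b = \sum_{i>k}a_i|x_i|$. The posterior of $x^\top\theta$ is the distribution of
\[ \textstyle\sum_{i \leq k} x_iY_i + 2vg + 2b\chi, \]
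where $g$ and $\chi$ are independent standard normal and Cauchy variables. Adding an independent variable to a symmetric unimodal one cannot increase the probability of a centered interval. So the half-length of $I_\gamma(x)$ is at least $\max(2zv,2b) \geq zv+b$, with $z=\Phi^{-1}(1-\gamma/2)$. The center has standard deviation $v$ and absolute bias at most $b$, which proves validity. Also, $|I_{0.05}(x)| \leq C(v+b)$, and the definition of $\omega_\sigma$ gives
\[ \omega_\sigma(x) \geq \min(1,a_k/\sigma)\,v \quad \text{and} \quad \omega_\sigma(x) \geq \min(1,\sigma/A_k)\,b. \]
The upper bound now follows from \eqref{eq:length}.

For the lower bound we may assume $\Delta>1$. Now let $k$ be the number of indices $i \geq 1$ with $a_i > \sigma/\Delta$. Since $\sigma/a_k<\Delta$, we must have $A_k \geq \sigma\Delta$. Apply Lemma~\ref{lem:trace} in Appendix~\ref{S:proof.main} to a posterior draw, with $V = \mathrm{diag}(a_i 1_{\{i>k\}})$ and $W = V/\{C\log(en)\}^{1/2}$. The columns $x_i$ of $V$ satisfy
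\[ \sum_i h(x_i)^2 = \sum_{i>k}a_i^4 \leq A_k^2\sigma^2/\Delta^2, \]
and $\E\,\omega_\sigma(Vg) \leq \sigma A_k \leq A_k^2/\Delta$. If the inefficiency is $D$, the lemma gives $A_k^2\{\log(en)\}^{-1/2} \leq CD\log(en)A_k^2/\Delta$, as required.
\end{proof}

Three cases are worth noting.
\begin{itemize}
\item For the cube $[-1,1]^n$, we have $\Delta = \max\{1,\min(\sigma,n^{1/2}/\sigma)\}$, whose largest value is $n^{1/4}$. By Theorems~\ref{thm:gauss} and~\ref{thm:fixed}, the corresponding value for data-free priors and fixed $\alpha$ is $n^{1/2}$, up to logarithms. So there is a polynomial gain from leaving the usual Bayesian framework. The distribution that achieves it ignores the data on coordinates that are too small relative to the noise.
\item For $a_i = i^{-\beta-1/2}$ with fixed $\beta>1/4$, and $\sigma = n^{-1/2}$, we have the sequence form of regression over a H\"older ball. The minimizing $k$ is of order $n^{2/(4\beta+1)}$, and the best inefficiency is $n^{1/(8\beta+2)}$, up to logarithms.
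\item For $a_i = 2^{-i}$, we have $\Delta \leq 2$ for every $\sigma$, although $d = n^{1/2}$. So the condition on $\kappa$ in Corollary~\ref{cor:main} cannot simply be dropped.
\end{itemize}

\section{Conclusion}
\label{S:discuss}

Much of the appeal of a posterior distribution is that it is computed once and then answers every question. We have asked when its answers about linear functionals can all be valid and efficient. Among symmetric convex bodies with a polynomially bounded ratio of radii, and up to subpolynomial factors, this happens at all noise levels only for ellipsoids. For sparse means and H\"older classes, the loss is a power of $n$ however the posterior is constructed. In those problems one must accept longer intervals, restrict the true parameter, or limit the functionals in advance.

Several questions remain. The bounds in Theorems~\ref{thm:gauss} and~\ref{thm:main} do not match: for polynomial $\kappa$ and $d=n^\eps$, the lower bound has an exponent of order $\eps^2$ rather than $\eps$. We do not know if orthosymmetry is needed in Theorem~\ref{thm:fixed}, and we have not treated asymmetric constraints such as monotonicity. Finally, the functional at which the loss occurs may depend on $n$, $\sigma$, and the posterior. It would be useful to know which smaller families of functionals a single posterior can serve on a given parameter space.

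\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{S:proof.main}

Below, $g=(g_j)$ is a standard normal vector, and $\|\cdot\|_F$ is the Frobenius norm. We use two published facts. First, the $L_1$ and $L_2$ norms of $h(\sum_j g_jx_j)$ agree up to an absolute constant \citep{pisier1989}. Second, by the theorem of \citet{kwapien1972}, see also \citet[][Chapter~3]{pisier1986}, if
\[ b_1^{-2}\sum_j h(x_j)^2 \leq \E\, h\Bigl(\sum_j g_jx_j\Bigr)^2 \leq b_2^2\sum_j h(x_j)^2 \]
for all finite families $(x_j)$, then $d \leq b_1b_2$. Note also that, since $\omega_\sigma \leq h$ and $D \geq 1$, \eqref{eq:plugin} implies
\begin{equation}
\label{eq:weak}
\prob_{\theta^\star}\{|x^\top T| > 2Dh(x)\} \leq \tfrac14, \quad x \in \RR^n, \; \theta^\star \in K.
\end{equation}

\subsection{Three lemmas}

The first lemma passes from one functional to many. It uses stable random coefficients, a device from factorization theory \citep[e.g.,][]{maurey1974}.

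\begin{lemma}
\label{lem:stable}
Let $T$ be a random vector with $\prob\{|x^\top T|>Ah(x)\} \leq p$ for all $x$. For any $x_1,\ldots,x_N$, each of the following holds with probability at least $1-p-0.001$:
\[ \Bigl\{\sum_j (x_j^\top T)^2\Bigr\}^{1/2} \leq CA\,\E\, h\Bigl(\sum_j g_jx_j\Bigr), \qquad \sum_j |x_j^\top T| \leq CA\log(eN)\sum_j h(x_j). \]
\end{lemma}

\begin{proof}
Fix a small $\eps>0$. Let $\tilde x = \sum_j g_jx_j$ be independent of $T$. Given $T$, the variable $\tilde x^\top T$ is normal with standard deviation equal to the left-hand side of the first inequality. So that side is at most $|\tilde x^\top T|/\eps$, except with probability $\eps$. Also, $|\tilde x^\top T| \leq Ah(\tilde x)$ except with probability $p$, and $h(\tilde x) \leq \E h(\tilde x)/\eps$ except with probability $\eps$.

For the second inequality, use $\tilde x = \sum_j \chi_jx_j$, with independent standard Cauchy $\chi_j$. Given $T$, the variable $\tilde x^\top T$ is Cauchy with scale $\sum_j|x_j^\top T|$. We have $\max_j|\chi_j| \leq N/\eps$ except with probability $\eps$, and $\E|\chi_j|1_{\{|\chi_j| \leq N/\eps\}} \leq \log(1+N/\eps)$. Hence $h(\tilde x) \leq \eps^{-1}\log(1+N/\eps)\sum_j h(x_j)$ except with probability $2\eps$, and we conclude as before.
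\end{proof}

The second lemma is a version of Pisier's $K$-convexity estimate \citep[][Chapter~2]{pisier1989}; see also \citet{bourgain.milman}. Let $\xi$ be either a standard normal vector or a vector of independent variables on a finite set. A square-integrable function of $\xi$ has an orthogonal expansion $f=\sum_{i \geq 0}f_i$ by degree, the Hermite or Hoeffding expansion, respectively.

\begin{lemma}
\label{lem:linear}
If $f$ takes values in $K$ and $0<\delta \leq \frac12$, then $f_1(\xi) \in C\log^2(\kappa/\delta)K$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
For $t \in [0,1]$, the function $P_tf = \sum_i t^if_i$ is an average of values of $f$, so it takes values in $K$. Indeed, $P_t$ is the Ornstein--Uhlenbeck operator in the normal case. In the other case, it resamples each coordinate independently with probability $1-t$.

By Markov's polynomial inequality, $|q'(0)| \leq 4k^2\max_{[0,1/2]}|q|$ for every polynomial $q$ of degree at most $k$. The Hahn--Banach theorem gives a signed measure $\nu$ on $[0,\frac12]$, with total variation at most $4k^2$, whose moments satisfy $\nu_i = 1_{\{i=1\}}$ for $i \leq k$. Thus
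\[ f_1 = \int P_tf\,\nu(dt) - \sum_{i>k}\nu_if_i. \]
The first term lies in $4k^2K$. By orthogonality, the second has mean squared Euclidean norm at most $(4k^22^{-k}R)^2$. Choose $k \leq C\log(\kappa/\delta)$ with $4k^22^{-k} \leq \delta/\kappa$. Then the second term lies in $rB \subseteq K$ except with probability $\delta^2$.
\end{proof}

The third lemma tests the estimator on a random functional that is correlated with the true mean.

\begin{lemma}
\label{lem:trace}
Suppose that \eqref{eq:plugin} holds, with $D \geq 1$, at one noise level $\sigma$. Let $V$ and $W$ be $n \times N$ matrices such that $V^\top W$ is symmetric positive semidefinite and $\prob(Wg \notin K) \leq 0.001$. If $x_1,\ldots,x_N$ are the columns of $V$, then
\[ \tr(V^\top W) \leq CD\Bigl[\E\,\omega_\sigma(Vg) + \log^{3/2}(eN)\,\frac{\|W\|_F}{\sigma}\Bigl\{\sum_j h(x_j)^2\Bigr\}^{1/2}\Bigr]. \]
\end{lemma}

\begin{proof}
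We may assume that $\tau = \tr(V^\top W)$ is positive. Set $x=Vg$ and $\theta=Wg$, draw $Y \sim \nm_n(\theta,\sigma^2I)$, and compute $T$ from $Y$. Diagonalizing $V^\top W$ shows that $\E e^{-ux^\top\theta/\tau} \leq (1+2u)^{-1/2}$ for $u>0$. Hence $x^\top\theta \geq c\tau$ except with probability $0.001$. Now apply \eqref{eq:plugin} conditionally on $g$, and Markov's inequality to $\omega_\sigma(x)$. With probability at least $0.74$,
\begin{equation}
\label{eq:low}
x^\top T \geq c\tau - CD\,\E\,\omega_\sigma(Vg).
\end{equation}

Next, $\bar g = \E(g \mid Y)$ is centered normal with covariance $W^\top(WW^\top+\sigma^2I)^{-1}W$. Its coordinate standard deviations $s_j$ therefore satisfy $\sum_j s_j^2 \leq \|W\|_F^2/\sigma^2$. Except with probability $0.001$, we have $|\bar g_j| \leq Cs_j\log^{1/2}(eN)$ for all $j$. By \eqref{eq:weak}, the marginal distribution of $T$ satisfies the assumption of Lemma~\ref{lem:stable} with $A=2D$ and $p=0.251$. Apply the second inequality there to the vectors $s_jx_j$, and then the Cauchy--Schwarz inequality. With probability at least $0.74$,
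\begin{equation}
\label{eq:up}
\sum_j \bar g_j\,x_j^\top T \leq CD\log^{3/2}(eN)\,\frac{\|W\|_F}{\sigma}\Bigl\{\sum_j h(x_j)^2\Bigr\}^{1/2}.
\end{equation}
This event is determined by $(Y,T)$. Given $(Y,T)$, the vector $g$ is normal with mean $\bar g$, so the left-hand side of \eqref{eq:up} is a conditional median of $x^\top T$. Thus $x^\top T$ is at most the right-hand side of \eqref{eq:up} with probability at least $0.37$. Since $0.74+0.37>1$, this event intersects \eqref{eq:low}, which proves the claim.
\end{proof}

\subsection{Choice of scales}

It is enough to prove that
\begin{equation}
\label{eq:goal}
\log d \leq C\{L\log(2DL)\}^{1/2}.
\end{equation}
Since $d \leq n^{1/2}$, this is immediate if $D>n$ or if $L$ is below any given absolute constant. So assume that $D \leq n$ and $L$ is large. Define
\[ \Gamma = DL^3, \qquad J = \lceil (L/\log\Gamma)^{1/2} \rceil, \qquad M = \lceil \Gamma e^{L/J} \rceil. \]
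Then $\log\Gamma \leq 2L$ and $J \leq L$, and
\begin{equation}
\label{eq:scales}
M^J \geq 2\kappa, \qquad \log M + J\log\Gamma \leq C(L\log\Gamma)^{1/2} \leq CL.
\end{equation}
Fix non-zero $x_1,\ldots,x_N$ with $\sum_j h(x_j)^2=1$. Let $V$ be the matrix with these columns, and set $\rho = \E\,h(Vg)$. We will show that
\begin{equation}
\label{eq:rho}
\rho \leq CDL^{7/2}M\Gamma^J \quad \text{and} \quad \rho^{-1} \leq CDJM^8\Gamma^J.
\end{equation}
By \eqref{eq:scales} and the two facts quoted above, this implies \eqref{eq:goal}.

\subsection{The upper bound on $\rho$}

The covariance $VV^\top$ is a convex combination of matrices $yy^\top$ with $h(y)=1$. By Carath\'eodory's theorem, we may assume $N \leq n^2+1$ without changing $\rho$.

Let $\Omega(t) = \E\,\omega_t(Vg)$. This equals $\rho$ for $t \geq R$ and is proportional to $t$ for $t \leq r$. Put $t_i = RM^{-i}$, and take the first $i \geq 0$ for which $\Omega(t_{i+1}) \leq \Omega(t_i)/\Gamma$. Since $t_J \leq r$ and $M \geq \Gamma$, we have $i \leq J$. With $t=t_i$ and $\sigma=t/M$, it follows that
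\[ \Omega(\sigma) \leq \Omega(t)/\Gamma \quad \text{and} \quad \Omega(t) \geq \Gamma^{-J}\rho. \]

Let $f(g)$ be a measurable maximizer of $(Vg)^\top v$ over $v \in K \cap tB$, and write its degree-one part as $W_0g$. By orthogonality,
\[ \|W_0\|_F \leq t \quad \text{and} \quad \tr(V^\top W_0) = \E\{(Vg)^\top f(g)\} = \Omega(t). \]
By polar decomposition, we can multiply $W_0$ on the right by an orthogonal matrix so that $V^\top W_0$ becomes symmetric positive semidefinite. This does not decrease the trace, and it changes neither $\|W_0\|_F$ nor the distribution of $W_0g$. By Lemma~\ref{lem:linear}, the matrix $W = W_0/(CL^2)$ satisfies the conditions of Lemma~\ref{lem:trace}. Hence
\[ L^{-2}\Omega(t) \leq CD\{\Omega(t)/\Gamma + L^{3/2}M\}. \]
Since $D/\Gamma = L^{-3}$ and $L$ is large, the first term on the right can be absorbed into the left. So $\Omega(t) \leq CDL^{7/2}M$, which gives the first part of \eqref{eq:rho}.

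\subsection{The lower bound on $\rho$}

Set $p_j = h(x_j)^2$ and $y_j = x_j/h(x_j)$. For a family $w=(w_1,\ldots,w_N)$ of vectors, define
\[ \Psi(w) = \sum_j p_j\min(1,|y_j^\top w_j|). \]
The plan is to start with $\Psi=1$ and repeatedly replace $w$ by the linear part of the estimator's bias. Each replacement shrinks the vectors, so $\Psi$ must eventually drop. But if $\rho$ is small, then each replacement changes $\Psi$ very little.

Let $m=M^8$ and $\delta = 1/(2\kappa m)$, so that $\log(\kappa/\delta) \leq CL$. Let $\eps_1,\ldots,\eps_m$ be random signs, and let $U_1,\ldots,U_m$ be indices with distribution $(p_j)$, all independent. Write
\[ S(w) = \sum_{k=1}^m \eps_kw_{U_k}. \]
Call $w$ {\em $(\lambda,t)$-admissible} if every $w_j$ lies in $\lambda K \cap tB$ and $\prob\{S(w) \notin \lambda K\} \leq 2\delta$. We claim that, for such a $w$, there is a $(\Gamma\lambda,t/M)$-admissible $w'$ with
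\begin{equation}
\label{eq:step}
\Psi(w') \geq \Psi(w) - CD\lambda\rho - M^{-4}.
\end{equation}
To prove this, take the estimator $T$ at noise level $\sigma=t/\lambda$, and put $v_j = w_j/\lambda \in K \cap \sigma B$.

{\em Step 1: a substitute for the mean of $T$.} By \eqref{eq:weak} and Lemma~\ref{lem:stable}, the set
\[ G = \Bigl\{u \in \RR^n: \sum_j p_j(y_j^\top u)^2 \leq (CD\rho)^2\Bigr\} \]
satisfies $\prob_\theta(T \in G) \geq 0.74$ for all $\theta \in K$. Fix such a $\theta$. Consider all vectors $\E_\theta\{\eta(T)T\}$, where $\eta$ has bounded support, $0 \leq \eta \leq 3 \cdot 1_G$, and $\E_\theta\,\eta(T)=1$. They form a convex set $\mathcal Z$.

For any $x \neq 0$, \eqref{eq:plugin} shows that $T$ falls in $\{u \in G: x^\top(u-\theta) \leq D\omega_\sigma(x)\}$ with probability at least $0.49$. Take $\eta$ to be the normalized indicator of a bounded part of this set having probability at least $1/3$. This gives a $z \in \mathcal Z$ with $x^\top(z-\theta) \leq D\omega_\sigma(x) < 2D\omega_\sigma(x)$. Thus no hyperplane separates $\mathcal Z$ from $\theta + 2D(K \cap \sigma B)$, and the two sets have a common point $F(\theta)$. It satisfies
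\begin{equation}
\label{eq:F}
|y_j^\top F(\theta)| \leq 3\,\E_\theta\{|y_j^\top T|\,1_G(T)\} \quad \text{for all $j$}.
\end{equation}
For $\theta \notin K$, put $F(\theta)=\theta$. In both cases, $b(\theta) = \theta - F(\theta)$ lies in $2D(K \cap \sigma B)$. Only finitely many values of $\theta$ occur below.

{\em Step 2: the new family.} Now let $\theta = S(v)$, and define
\[ u_j = \E\{\eps_1b(\theta) \mid U_1=j\} \in 2DK. \]
As a function of the $m$ independent pairs $(\eps_k,U_k)$, the vector $\frac12\{b(\theta)-b(-\theta)\}$ takes values in $2D(K \cap \sigma B)$, and its degree-one part is $S(u)$. Orthogonality and Lemma~\ref{lem:linear} give
\[ m\sum_j p_j\|u_j\|^2 \leq 4D^2\sigma^2 \quad \text{and} \quad \prob\{S(u) \notin \Gamma K\} \leq \delta, \]
where we used $CDL^2 \leq \Gamma$. Set $w_j' = \lambda u_j$ if $\|u_j\| \leq \sigma/M$, and $w_j'=0$ otherwise. The discarded indices have total probability at most $4D^2M^2/m \leq M^{-4}$. Moreover, $S(w')/\lambda$ is the average of $S(u)$ and the same sum with the discarded $u_j$ negated. These two sums have the same distribution, so $w'$ is $(\Gamma\lambda,t/M)$-admissible.

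{\em Step 3: the change in $\Psi$.} Since $\E(\eps_1\theta \mid U_1=j) = v_j$, we have $v_j-u_j = \E\{\eps_1F(\theta) \mid U_1=j\}$. Using \eqref{eq:F} and $\theta \in mK$, we get
\[ |y_j^\top(v_j-u_j)| \leq 3\,\E\{|y_j^\top T|\,1_G(T) \mid U_1=j\} + m\,\prob(\theta \notin K \mid U_1=j), \]
where $T$ is computed from data with mean $\theta$. Let $T'$ be the same estimator computed from data with mean $\sum_{k \geq 2}\eps_kv_{U_k}$. The distribution of $T'$ does not depend on $j$. The two means differ by a vector of norm at most $\sigma$, so the likelihood ratio between them has second moment at most $e$. By the Cauchy--Schwarz inequality, the first term in the last display is at most
\[ 3e^{1/2}\bigl[\E\{(y_j^\top T')^2\,1_G(T')\}\bigr]^{1/2}. \]
Average over $j$, and use Jensen's inequality and the definition of $G$, to obtain
\[ \sum_j p_j|y_j^\top(v_j-u_j)| \leq CD\rho + 2m\delta \leq CD\rho. \]
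The last step holds because $2m\delta=1/\kappa$, while $r\|x\| \leq h(x) \leq R\|x\|$ implies $\rho \geq c/\kappa$. Together with Step~2, this proves \eqref{eq:step}.

Finally, start from vectors $w_j \in K$ with $y_j^\top w_j=1$. This family is $(m,R)$-admissible and has $\Psi=1$. After $J$ steps, every vector has norm at most $RM^{-J} \leq r/2$. It therefore lies in $\frac12K$, and so $\Psi \leq \frac12$. Summing \eqref{eq:step} over the steps gives
\[ \tfrac12 \leq CDJm\Gamma^J\rho + JM^{-4}. \]
Since $JM^{-4} \leq \frac14$, the second part of \eqref{eq:rho} follows, and Theorem~\ref{thm:main} is proved.

\section{Proof of Theorem~\ref{thm:fixed}}
\label{S:proof.fixed}

Fix $\sigma$ and work under $\theta^\star=0$. Put $A = C\alpha^{-1}D\log^{3/2}(en)$. For a small absolute constant $c_1$, let $\mathcal Q$ be the closed convex set of symmetric matrices $Q$ such that $x^\top Qx \geq c_1\omega_\sigma(x)^2$ for all $x$. We first show that, if $x_1,\ldots,x_N$ span $\RR^n$, with $N \leq 3n^2$ and $\sum_j h(x_j)=1$, then
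\begin{equation}
\label{eq:Q}
\sum_j \|Qx_j\| \leq A\sigma \quad \text{for some $Q \in \mathcal Q$}.
\end{equation}

{\em Step 1: localizing the posterior.} Define the norm $q(\theta) = \sum_j|x_j^\top\theta|$. Let $T$ and $T'$ be conditionally independent posterior draws, and let $\tilde x = \sum_j\chi_jx_j$ be an independent Cauchy combination. Argue as in Lemma~\ref{lem:stable}, using $\E_0|I_{0.05}(x)| \leq 4Dh(x)$. Outside an event of probability $10^{-4}$, we have
\[ q(T) \leq C|\tilde x^\top T|, \quad q(T-T') \leq C|\tilde x^\top(T-T')|, \quad |I_{0.05}(\tilde x)| \leq CD\log(en). \]
Let $H = CD\log(en)$, with a sufficiently large constant. Given $Y$, both $\tilde x^\top T$ and $\tilde x^\top T'$ lie in $I_{0.05}(\tilde x)$ with probability at least $0.9$. So, by Markov's inequality, with probability at least $0.99$ we have $\prob\{q(T-T') \leq H \mid Y\} \geq 0.89$. In that case some $q$-ball of radius $H$ has posterior probability at least $0.89$.

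Similarly, $I_{0.05}(\tilde x)$ contains both $0$ and $\tilde x^\top T$ with probability at least $0.9$, so $\prob_0\{q(T)>H\} \leq 0.101$. Hence $\Pi^n(q \leq H)>0.11$ with probability at least $0.88$. When both events occur, the two $q$-balls intersect. Therefore the bounded, non-random set $G=\{q \leq 3H\}$ satisfies
\[ \prob_0\{\Pi^n(G) \geq 0.89\} \geq 0.87. \]

{\em Step 2: the covariance.} Let $\mu(Y) \in G$ and $\Sigma(Y)$ be the mean and covariance of the posterior conditioned on $G$, and set $Q = \E_0\Sigma(Y)$. Fix $x$, and let $v$ attain the maximum in \eqref{eq:modulus}. By validity at $\pm v/10$ and \eqref{eq:tv}, the interval $I_{1/4}(x)$ contains both of $\pm\omega_\sigma(x)/10$ with probability at least $0.42$. So, with probability at least $0.29$, the conditioned posterior gives mass at least $0.125-0.11$ to each of
\[ \{x^\top\theta \geq \omega_\sigma(x)/10\} \quad \text{and} \quad \{x^\top\theta \leq -\omega_\sigma(x)/10\}. \]
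This shows that $Q \in \mathcal Q$.

Because the prior is data-free, the conditioned posterior is an exponential family in $Y$ with bounded support, and $\mu$ has Jacobian $\alpha\sigma^{-2}\Sigma$. Gaussian integration by parts gives $Q = \alpha^{-1}\E_0\{Y\mu(Y)^\top\}$. Choose unit vectors $u_j$ with $u_j^\top Qx_j = \|Qx_j\|$. Then
\[ \sum_j\|Qx_j\| = \frac1\alpha\,\E_0\sum_j (u_j^\top Y)\{x_j^\top\mu(Y)\} \leq \frac{3H}{\alpha}\,\E_0\max_j|u_j^\top Y| \leq A\sigma, \]
which proves \eqref{eq:Q}.

{\em Step 3: one matrix for all functionals.} Take a spanning family $y_1,\ldots,y_N$ with $h(y_j)=1$ and $N \leq 3n^2$. For any probability vector $(p_j)$, apply \eqref{eq:Q} to $x_j = \frac12(p_j+N^{-1})y_j$. This gives $\inf_{Q \in \mathcal Q}\sum_j p_j\|Qy_j\| \leq 2A\sigma$. By the minimax theorem, some $Q \in \mathcal Q$ has $\max_j\|Qy_j\| \leq 3A\sigma$. Consequently, any $n^2+1$ of the compact convex sets
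\[ \{Q \in \mathcal Q: \|Qx\| \leq 3A\sigma h(x) \text{ for } x=y,e_1,\ldots,e_n\}, \quad y \in \RR^n, \]
have a common point. By Helly's theorem, all of them do. Thus some $Q$ satisfies
\[ x^\top Qx \geq c_1\omega_\sigma(x)^2 \quad \text{and} \quad \|Qx\| \leq 3A\sigma h(x) \quad \text{for all $x$}. \]
Both conditions are convex in $Q$ and, by orthosymmetry, invariant under conjugation by sign changes. After averaging, we may assume that $Q$ is diagonal.

{\em Step 4: combining the noise levels.} Let $S = \{i: Q_{ii} \geq c_1\sigma^2/4\}$, and let $x_S$ be $x$ with the entries outside $S$ set to zero. By the second condition, the seminorm $q_\sigma(x) = \sigma\|x_S\|$ satisfies $q_\sigma \leq CAh$. By the first, every $v \in K \cap \sigma B$ has $\sum_i v_i^2/Q_{ii} \leq 1/c_1$, and hence $\|v_{S^c}\| \leq \sigma/2$. Also $v_{S^c} \in K$, by orthosymmetry and convexity. Therefore,
\[ \omega_\sigma(x) \leq q_\sigma(x) + \omega_{\sigma/2}(x). \]
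Start from $\sigma=R$, where $\omega_\sigma=h$, and halve $\sigma$ until it is at most $r$, where $\omega_\sigma = \sigma\|\cdot\| \leq h$. This bounds $h$ by a sum of $k \leq C\log(e\kappa)$ Euclidean seminorms, each at most $CAh$. The square root of their sum of squares is a Euclidean norm that lies between $k^{-1/2}h$ and $CAk^{1/2}h$. Hence $d \leq CAk \leq C\alpha^{-1}DL^{5/2}$, as claimed.

\end{document}
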